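# One Variable Elimination per Corner Weight: Conditional Lower Bounds for Multi-Objective Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that must coordinate before the weights of their objectives are known need a *convex coverage set* (CCS), which holds an optimal payoff vector for every linear weighting. For a coordination graph with $n$ agents, $A$ actions per agent and width $w$, *variable elimination linear support* (VELS) runs variable elimination, at cost $O(nA^w)$, once per CCS vector and once for each of the $W$ *corner weights*. This paper proves lower bounds that match the product $nA^wW$, even for algorithms that inspect the graph and even when the CCS is prescribed in advance. The bounds hold for fixed numbers of objectives and actions, and assume that satisfiability of subexponential-size branching programs cannot be decided exponentially faster than by exhaustive search. Take any family of fronts, one for each scale of $W$, with integer coordinates of $o(\log^2W)$ bits. Let $n$ and $A^w$ be fixed powers of $W$ whose product polynomially exceeds the time needed to list a front and its corners. We show that, for every $\eta>0$, no algorithm takes time $(nA^wW)^{1-\eta}$ on all graphs that have exactly these fronts as their CCS. A second reduction covers fronts described by small graphs, and a third gives a worst-case bound for $\varepsilon$-optimal coverage sets.

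**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: multi-agent systems

**General Terms:** Algorithms, Theory

**Keywords:** Multiple objectives, coordination graphs, fine-grained complexity

## 1. INTRODUCTION

A team of agents can coordinate efficiently when each agent interacts with only a few others. A *coordination graph* records these interactions, and *variable elimination* (VE) finds the best joint action in time exponential only in the width of the graph [10]. In a *multi-objective coordination graph* (MO-CoG) the payoffs are vectors. If the objectives will later be combined with unknown linear weights, the team needs the *convex coverage set* (CCS).

Roijers, Whiteson and Oliehoek [19] compute the CCS with *variable elimination linear support* (VELS), which calls VE from an outer loop. Its cost is the product of three factors: the number of agents $n$, the table size $A^w$, and the number of calls. The last factor is governed by the number $W$ of *corner weights*, the vertices of the piecewise linear surface of optimal scalarized payoffs. The growth of $W$ is what limits VELS to few objectives.

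There are good reasons to suspect that this product is wasteful. All calls to VE concern the same graph, yet they share no work. The calls at the final corner weights discover nothing, and only confirm that no vector is missing. Inner-loop methods [18] never form these corner weights at all. Corner weights might therefore be an artifact of the method, or an obstacle only for specially shaped coverage sets.

We show that, under a hypothesis on branching programs (Section 2.3), they are neither. For any fixed numbers $d\ge2$ of objectives and $A\ge2$ of actions, we prove the following.

- **Prescribed fronts (Theorem 3).** Take any family of fronts, one for each scale of $W$, with integer coordinates of $o(\log^2W)$ bits. Let $n$ and $A^w$ be fixed powers of $W$ such that one VE call costs polynomially more than listing a front and its corners. On the MO-CoGs with exactly these fronts as their CCS, no algorithm improves polynomially on $nA^wW$. This matches the time VELS spends in VE whenever $|CCS|=O(W)$, which is always the case for two or three objectives.
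- **Prescribed graphs (Theorem 4).** A front may instead be described by an efficiently constructible MO-CoG that is far smaller than its list of corners. Enlarging that graph slightly, with no change to its CCS, already forces essentially one unit of work per corner weight. In particular, the worst-case bound $nA^w|CCS|^{\lfloor d/2\rfloor}$ is tight in all three factors jointly when $n$ and $A^w$ are fixed powers of $|CCS|$ (Corollary 1).
- **Approximation (Theorem 5).** When $n$ and $A^w$ are fixed powers of $1/\varepsilon$, no algorithm for the $\varepsilon$-CCS improves polynomially on $nA^w\varepsilon^{-(d-1)/2}$ in the worst case.

The proofs exploit the fact that all agents see the same weight vector. Distant parts of a graph can thus agree on $\log_2W$ bits, the name of a corner weight, with no edge between them. We use this agreement to hide a separate search problem behind each corner weight. The reductions themselves are unconditional and need no general-position assumption.

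## 2. BACKGROUND

In this section, we define MO-CoGs, review the methods whose cost we study, and state our hypothesis. Constants in asymptotic notation may depend on $d$ and $A$.

### 2.1 MO-CoGs

A MO-CoG $G$ has $n$ agents with at most $A$ actions each. Its *local payoff functions* are tables of rational $d$-vectors, each indexed by the actions of a subset of the agents. Their sum at a joint action $\mathbf a$ is the payoff vector $\mathbf u(\mathbf a)$. For $\mathbf w$ in the weight simplex $\Lambda=\{\mathbf w\ge0:\sum_iw_i=1\}$, let

$$u^*_G(\mathbf w)=\max_{\mathbf a}\ \mathbf w\cdot\mathbf u(\mathbf a).$$

The set $CCS(G)$ consists of the payoff vectors that are the sole maximizer for some weight. It determines $u^*_G$ and is determined by it. The definition in [19] also admits vectors that merely tie. Our results hold under either convention, because whenever we claim that a construction preserves a CCS, the added vectors are strictly suboptimal at every weight.

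A *front* is a finite set $S\subset\mathbb Z^d$ in which each vector is the sole maximizer for some weight. We define $u^*_S$ analogously. When $u^*_G>0$, an *$\varepsilon$-CCS* is a subset of the CCS that attains at least $(1-\varepsilon)u^*_G$ at every weight.

Each MO-CoG comes with a *tree decomposition*. This is a tree of bags of agents in which every local payoff function fits in some bag, and the bags containing any one agent form a subtree. Its *width* $w(G)$ is the largest bag size minus one, and it yields an elimination order of induced width at most $w(G)$. If the tree is a path, it is a *path decomposition*. By duplicating bags, we assume that the tree is rooted, that each node has at most two children, and that each local payoff function is attached to its own node. The *size* $|G|$ is the bit length of the tables and the decomposition.

*Definition 1.* The *rows* of $G$ are the linear forms $t-\mathbf w\cdot\mathbf u(\mathbf a)$, one per joint action, and $w_1,\dots,w_d$. Let $P$ be the set of points $(\mathbf w,t)$ with $\sum_iw_i=1$ at which all rows are nonnegative. The *corner weights* are the weights of the vertices of $P$, and $W$ is their number. The *slack* of a row at $\mathbf w$ is its value at $(\mathbf w,u^*_G(\mathbf w))$. A *basis* is a list of $d$ rows that, together with the form $\sum_iw_i$, give a nonsingular matrix of order $d+1$.

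Thus a weight is a corner weight exactly when all rows of some basis have zero slack there. The same definitions apply to fronts.

### 2.2 Methods

*Convex multi-objective variable elimination* (CMOVE) [18] runs VE once, on sets of vectors. Its cost depends on local coverage sets rather than on the final one. VELS [19] builds on Cheng's linear support [6]. It runs VE at the corner weights of a partial CCS until none of them yields an improvement. By [19, Theorem 4], the time it spends in VE is

$$O\big(nA^w(|CCS|+W)\big).\tag{1}$$

This count omits the bookkeeping of the outer loop. By the upper bound theorem [16], $W=O(|CCS|^{\lfloor d/2\rfloor})$. Conversely, $|CCS|=O(W)$ for $d\le3$ by Euler's formula. The same holds for any $d$ if boundedly many CCS vectors tie at each weight, since every CCS vector is optimal at some corner weight.

A method that treats VE as a black box must test every corner weight, as in the probing of polytopes [7]. Otherwise it could miss a vector that is optimal only very near an untested corner. That argument says nothing about algorithms that read the payoff tables, which are our subject.

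### 2.3 Branching Programs

A *nondeterministic branching program* $\Phi$ on $m$ Boolean variables is a layered directed graph with a start node and an accepting node. Each layer reads one variable, and its outgoing edges are labelled 0 or 1. An assignment *satisfies* $\Phi$ if some path from the start node to the accepting node agrees with it. The size of $\Phi$ is its number of nodes.

**Hypothesis BP.** *There is a function $b(m)=o(m)$ such that, for every $\eta>0$, no bounded-error randomized algorithm decides satisfiability of programs with $m$ variables and size at most $2^{b(m)}$ in time $O(2^{(1-\eta)m})$.*

Abboud et al. [1] proposed hypotheses of this kind as safer replacements for the strong exponential time hypothesis. The distinction matters, because subexponential algorithms for CNF formulas of bounded clause width were reported in 2026 (see [12]). Those running times are measured in the number of variables, and the standard encoding of a large branching program as such a formula needs far more than $m$ variables. We know of no refutation of Hypothesis BP.

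## 3. PLANTING AT CORNER WEIGHTS

In this section, we present the constructions, leaving the proofs to Section 4. We first give an abstract procedure that needs a way to read bits from the weight vector. We then implement the reading in two ways.

Throughout, $\Phi(x,y,z)$ is a program of size $2^{o(m)}$ whose variables are split into blocks of $p$, $q$ and $s$ bits, with $p,q,s\ge1$ and $m=p+q+s$. The corner weights will enumerate $x$, the width will pay for $y$, and the number of agents will pay for $z$. All numbers will have $2^{o(m)}$ bits.

### 3.1 Abstract Planting

We use five building blocks. Decompositions of parts are joined end to end, so path decompositions remain paths.

- A *register* stores one of $K$ values in $\lceil\log_2K\rceil$ binary agents.
- A *constraint* is a local payoff function equal to $\mathbf 0$ if a condition holds and to $-M\mathbf 1$ otherwise. When a construction is complete, we choose an integer $M$ exceeding twice the sum of the absolute values of all other entries. A joint action is *feasible* if it meets all constraints. Each completed construction has one, so infeasible joint actions are never optimal and we disregard them.
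- The *sum* $G_1+G_2$ is the disjoint union. Its optimal scalarized payoff is $u^*_{G_1}+u^*_{G_2}$.
- The *choice* $\max(G_1,\dots,G_Z)$ adds binary agents $e_1,\dots,e_{Z-1}$, constants $e_0=0$ and $e_Z=1$, and constraints $e_{i-1}\le e_i$. The payoffs and constraints of $G_i$ apply only when $(e_{i-1},e_i)=(0,1)$. The feasible payoff vectors are exactly those of the parts, and the width grows by at most 2.
- A *list* of $L$ vectors is a choice among $\lceil L/A^r\rceil$ tables, each on at most $r$ agents. It has $O(r\lceil L/A^r\rceil)$ agents, $O(L)$ table entries and width at most $r+1$.

*Definition 2.* A *reader* for $G$ is a MO-CoG with a binary *output agent* such that every feasible payoff vector $\mathbf v$ has nonnegative *loss* $u^*_G(\mathbf w)-\mathbf w\cdot\mathbf v$ at every weight $\mathbf w$. Fix readers $R_1,\dots,R_p$ and a margin $\gamma>0$.

- A weight is *unambiguous* if, for each $i$, all feasible joint actions of $R_i$ with loss at most $\gamma$ there have the same output.
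- A weight *carries* $x\in\{0,1\}^p$ if, for each $i$, some feasible joint action of $R_i$ has loss 0 there and output $x_i$.

**Algorithm 1:** $\mathtt{Plant}(G,R_1,\dots,R_p,\gamma,\Phi)$

1. Let $J$ be the number of layers of $\Phi$ that read a variable of $x$, adding an idle one if there is none. Set $\delta=\gamma/(2J)$.
2. For each $z\in\{0,1\}^s$, build a MO-CoG $D_z$ from:
   - a *hub* of agents that encodes $y$;
   - for each layer, a register naming one of its nodes;
   - for each layer that reads some $x_i$, a fresh copy of $R_i$ with payoffs multiplied by $1/J$;
   - constraints saying that the registers form an accepting path, each edge label being equal to the output of that layer's reader, the bit of $y$, or the bit of $z$, as appropriate;
   - the constant payoff $\delta\mathbf 1$.
3. Return $G'=\max\big(G,(D_z)_z\big)$.

The hub consists of groups of $\lceil\log_2m\rceil$ agents with $A$ actions. Each group encodes $\lfloor\lceil\log_2m\rceil\log_2A\rfloor$ bits of $y$. The hub therefore has at most $q/\log_2A+o(m)$ agents. A path constraint involves two registers and at most one group or output agent, so its table has size $2^{o(m)}$.

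To decompose $D_z$, take for each layer the decomposition of its reader, or one empty bag. Add the hub and the registers of this layer and the next to all of these bags. Let $\omega$ be the largest width and $\Sigma$ the largest size among $G,R_1,\dots,R_p$. Then

$$w(G')\le\omega+q/\log_2A+o(m),\qquad |G'|\le2^{s+o(m)}\Sigma,\tag{2}$$

and the bound on $|G'|$ also bounds the construction time.

### 3.2 Residue Readers

Our first readers work for any $G$ with integer payoffs. Let the integer $U\ge1$ bound the absolute values of the coordinates of all payoff vectors, and set

$$\Gamma=(d+2)!\,U^{d+2}.$$

A corner weight can have many bases, and a reader has too little width to store even one. However, it can compute the corner weight modulo a small prime, and the result does not depend on the basis.

For each $i\le p$, independently draw a prime $\pi_i$ uniformly from the first $\lceil20p\log_2\Gamma\rceil$ primes, and a uniformly random function $g_i:\mathbb F_{\pi_i}^d\to\{0,1\}$.

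The reader $R_i$ has $d$ slots. Each slot holds a copy of $G$ with payoffs multiplied by $1/d$, and a flag in $\{0,\dots,d\}$. Flag 0 selects the row of the joint action played in that copy. Flag $e\ge1$ selects the row $w_e$ and adds $-1/d$ to objective $e$.

Each node in the decomposition of each copy gets a register in $\mathbb F_{\pi_i}^d$. It is constrained to equal, modulo $\pi_i$, the sum of its children's registers and the unscaled payoff attached to the node. The root registers and flags thus determine, modulo $\pi_i$, the linear system

$$\text{each selected row}=0,\qquad\textstyle\sum_ew_e=1.$$

A final constraint requires this system to be nonsingular over $\mathbb F_{\pi_i}$, and the output to be $g_i$ of the weight part of its solution.

We add each node's register to its own bag and its parent's bag. We add the root registers, flags and output agent to all bags. Since $\pi_i=2^{o(m)}$, the reader has width $w(G)+o(m)$ and size $2^{o(m)}|G|$. We use the margin $\gamma=1/(2d\Gamma)$.

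### 3.3 Digit Readers

Residue readers contain copies of $G$, so every $D_z$ pays for the whole description of the front. Our second readers avoid this cost by reading the digits of the weight vector. The gadget reworks the parametric shortest path construction of Carstensen [5] and Mulmuley and Shah [17] (see also [9]) as a single quadratic function.

Fix $\ell\ge1$ and a power of two $B\ge4$. Set

$$k=2^{\ell-1},\qquad\sigma=\frac1{48d\ell},\qquad\mu=kB^2/\sigma.$$

We build a sequence of $k$ *steps*. Start with one step of level 0. Then, for $i=1,\dots,\ell-1$, insert a step of level $i$ immediately after every existing step. Write $|v|$ for the level of step $v$.

If $|v|\ge1$, let $v^-$ and $v^+$ be the nearest earlier and later steps of lower level, and put

$$c_v=B^{|v|}\Big((\mu/B)^{|v^-|}-(\mu/B)^{|v^+|}\Big).$$

The second term is omitted if $v^+$ does not exist. For the step of level 0, put $c_v=0$. Given digits $r_v\in\{0,\dots,B-1\}$ and a real number $\lambda$, define

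$$f(\mathbf r;\lambda)=\sum_v\mu^{|v|}\Big(r_v\big(2\lambda/B^{|v|}-1\big)-r_v^2\Big)-2\sum_vc_vr_v\sum_{v'<v}r_{v'}.$$

We store the prefix sums $\sum_{v'\le v}r_{v'}$ in registers, with constraints keeping consecutive differences in $\{0,\dots,B-1\}$. The terms of step $v$ depend on only two consecutive registers. Moreover, every affine function on $\Lambda$ has the form $\mathbf w\cdot\mathbf v$. Substituting an affine function of $\mathbf w$ for $\lambda$ therefore gives a MO-CoG, the *digit gadget*. In all our uses, it has a path decomposition of width $O(\ell+\log B)$ and size $(2^\ell B)^{O(1)}$.

As a function of $\lambda$, $f$ has integer coefficients, and its slope lies between 0 and $2(\mu/B)^\ell$. For fixed $\ell$, the slope is thus $O(B^\ell)$, and $|f|=O(B^{2\ell})$ whenever $|\lambda|=O(B^\ell)$.

Given affine functions $\lambda_1,\dots,\lambda_{d-1}$ of $\mathbf w$, let $F$ be the sum of their digit gadgets. The *digit string* of a joint action lists, in binary, the digit at the first step of each level in each gadget. The *digit reader* $R_i$ is a copy of $F$ whose output is an independent, uniformly random affine function over $\mathbb F_2$ of the digit string. One-bit registers along the path compute it. These are readers for $F$, and we use the margin $\gamma=\sigma$.

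### 3.4 Moving to a Prescribed Front

Digit readers plant $\Phi$ in $F$, whose CCS is not the one we want. We now scale the result down and hide it just beneath a given front $S$. Define $U$ and $\Gamma$ for $S$ as in Section 3.2, and suppose that each corner weight comes with a basis.

Take $\ell=\lceil\sqrt{\log_2(2\Gamma^2)}\rceil$ and $B=2^\ell$, so that $B^\ell\ge2\Gamma^2$. Define $F$ by

$$\lambda_e(\mathbf w)=B^\ell w_e/2+\xi_e\qquad(e=1,\dots,d-1),$$

where each $\xi_e$ is a uniformly random multiple of $\sigma$ in $[0,B^\ell/2)$. Let $F'$ be the result of planting $\Phi$ in $F$ with digit readers.

Call a corner weight $\mathbf c$ of $S$ *deep* if the fractional part of $\lambda_e(\mathbf c)/B^i$ lies in $[3\sigma,1-3\sigma]$ for all $e<d$ and $0\le i<\ell$.

The basis of $\mathbf c$ contains some number $\kappa\ge1$ of payoff rows, since otherwise its column for $t$ would be zero. Let $\mathbf v_{\mathbf c}$ be the sum of their payoff vectors, minus the $e$-th unit vector for each row $w_e$ in the basis, all divided by $\kappa$. With $\theta=1/(d^2\Gamma\mu^\ell)$, define

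$$H=\big\{\mathbf v_{\mathbf c}-\theta\big(u^*_F(\mathbf c)+\delta/2\big)\mathbf 1:\ \mathbf c\text{ deep}\big\},$$

$$G_S=\max\big(\mathrm{list}(S),\ \mathrm{list}(H)+\theta F'\big).$$

Both lists use $r=\lceil q/\log_2A\rceil$. If $H$ is empty, we omit the second part. Note that $S$ and $H$ are stored once, however many branches $F'$ has.

## 4. ANALYSIS

In this section, we prove the constructions correct, derive the lower bounds, and compare them with earlier results.

### 4.1 Correctness

We start with the abstract procedure.

**LEMMA 1.** *The output $G'$ of Algorithm 1 has the following properties.*

*(a) $u^*_G\le u^*_{G'}\le u^*_G+\delta$.*

*(b) If a feasible joint action of $D_z$ has value at least $u^*_G(\mathbf w)$ at $\mathbf w$, then each of its reader copies has loss at most $\gamma$ at $\mathbf w$. If $\Phi$ is unsatisfiable and $\mathbf w$ is unambiguous, no such joint action exists.*

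*(c) If $\mathbf w$ carries $x$ and some $(x,y,z)$ satisfies $\Phi$, then $u^*_{G'}(\mathbf w)=u^*_G(\mathbf w)+\delta$.*

PROOF. A feasible joint action of $D_z$ has value $u^*_G(\mathbf w)+\delta$ minus the average loss of its $J$ reader copies. Losses are nonnegative, which gives (a).

If the value is at least $u^*_G(\mathbf w)$, each loss is at most $J\delta<\gamma$. At an unambiguous weight, all copies of $R_i$ then output one and the same bit $x_i$. The registers form an accepting path for a single assignment, so $\Phi$ is satisfiable. This gives (b).

For (c), use $D_z$, encode $y$ in the hub, and follow an accepting path. In every copy of $R_i$, play a joint action with loss 0 and output $x_i$. □

**LEMMA 2.** *For a front, or a MO-CoG with integer payoffs, the following hold.*

*(a) If all rows in a nonempty set have slack below $1/\Gamma$ at one weight, then they all have zero slack at some common weight.*

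*(b) The determinant $\Delta_{\mathbf c}$ of a basis of a corner weight $\mathbf c$ satisfies $1\le|\Delta_{\mathbf c}|\le\Gamma$, and $\Delta_{\mathbf c}\mathbf c$ is integral.*

*(c) At any $\mathbf w$, the slacks of the rows of this basis sum to at least $\|\mathbf w-\mathbf c\|_\infty/\Gamma$.*

PROOF. For (a), minimize $\psi$ subject to $(\mathbf w,t)\in P$ and to each row in the set being at most $\psi$. The feasible region contains no line, so the minimum is attained at a vertex. By Cramer's rule, the minimum is a fraction with denominator at most $\Gamma$. It lies in $[0,1/\Gamma)$, so it is 0. Lowering $t$ to $u^*(\mathbf w)$ increases no row and makes none negative. All slacks in the set are therefore zero at this weight.

Part (b) is Cramer's rule. For (c), the basis matrix maps $(\mathbf w,u^*(\mathbf w))-(\mathbf c,u^*(\mathbf c))$ to the vector of slacks, followed by a zero. The entries of its inverse are at most $d!\,U^d\le\Gamma$ in absolute value. □

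**THEOREM 1.** *Let $G$ have integer payoffs of $2^{o(m)}$ bits and $W\ge2^p$ corner weights. Planting with residue readers takes time $2^{s+o(m)}|G|$ and yields a MO-CoG $G'$ of width at most $w(G)+q/\log_2A+o(m)$, with a path decomposition if $G$ has one.*

- *If $\Phi$ is unsatisfiable, then $CCS(G')=CCS(G)$.*
- *If $\Phi$ is satisfiable, then with probability at least $1/3$ the set $CCS(G')$ contains a non-integer vector.*

PROOF. The time and width follow from (2). The loss of a residue reader is $1/d$ times the sum of the slacks of its $d$ joint actions and its selected rows $w_e$. It is nonnegative, so each $R_i$ is a reader for $G$.

*Every weight is unambiguous.* Take two feasible joint actions of $R_i$ with loss at most $\gamma$ at $\mathbf w$. All their selected rows have slack at most $d\gamma<1/\Gamma$. By Lemma 2(a), these rows have zero slack at a common weight $\mathbf c$. Both linear systems are nonsingular modulo $\pi_i$, hence over $\mathbb Q$, and both have the solution $(\mathbf c,u^*_G(\mathbf c))$. Their determinants are prime to $\pi_i$, so their solutions over $\mathbb F_{\pi_i}$ are both the reduction of this rational point. The two outputs agree. Lemma 1(b) now settles the unsatisfiable case.

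*A given $x$ is likely to be carried.* Fix a satisfying assignment $(x,y,z)$ and a basis for each corner weight. Let $X$ count the corner weights $\mathbf c$ such that, for all $i$,

$$\pi_i\nmid\Delta_{\mathbf c}\quad\text{and}\quad g_i(\mathbf c\bmod\pi_i)=x_i.$$

Each such $\mathbf c$ carries $x$: select its basis, and play any joint action optimal at $\mathbf c$ in the slots with a nonzero flag.

Put $\nu=W2^{-p}\ge1$. At most $\log_2\Gamma$ primes divide $\Delta_{\mathbf c}$, so

$$\mathbb E X\ge\nu\big(1-\tfrac1{10p}\big)^p\ge0.9\nu.$$

For $\mathbf c\ne\mathbf c'$, some coordinate of $\Delta_{\mathbf c}\Delta_{\mathbf c'}(\mathbf c-\mathbf c')$ is a nonzero integer of absolute value at most $\Gamma^2$. The prime $\pi_i$ divides it with probability at most $1/(10p)$. Otherwise the two residues, if both are defined, differ, and their values under $g_i$ are independent. Both corners thus pass test $i$ with probability at most $\frac14(1+\frac1{10p})$. It follows that $\mathbb E X^2\le\nu+1.11\nu^2$, and

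$$\Pr[X>0]\ge\frac{(\mathbb E X)^2}{\mathbb E X^2}\ge\frac{0.81}{2.11}>\frac13.$$

If $X>0$, Lemma 1(c) shows that some vector of $CCS(G')$ comes from a branch $D_z$. Multiplying any coordinate of that vector by $dJ$ gives an integer plus $1/(4\Gamma)$, so the vector is not integral. □

We turn to the digit gadget. Write $\{\cdot\}$ for the fractional part, and $\lambda[i]=\lfloor\lambda/B^i\rfloor\bmod B$ for digit $i$ of $\lambda$.

*Definition 3.* A number $\lambda\in[0,B^\ell)$ is *safe* if $\{\lambda/B^i\}\in[2\sigma,1-2\sigma]$ for all $0\le i<\ell$. A weight is *safe* if every $\lambda_e(\mathbf w)$ is safe.

**LEMMA 3.** *If $\lambda$ is safe, the correct digits $r_v=\lambda[\,|v|\,]$ maximize $f(\cdot\,;\lambda)$, and every other choice of digits is worse by at least $2\sigma$.*

PROOF. Take any other choice, and let $v$ be an incorrect step of the highest level, say $i$. The second sum in $f$ depends on $r_v$ through

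$$-2r_v\Big(\sum_{v'>v}c_{v'}r_{v'}+c_v\sum_{v'<v}r_{v'}\Big).$$

Fix a level $i'>i$. Among the steps of level at most $i'$, those of level $i'$ alternate with those of lower level. The coefficients after $v$ therefore telescope:

$$\sum_{v'>v,\ |v'|=i'}c_{v'}=B^{i'}(\mu/B)^i=\mu^iB^{i'-i}.$$

All these steps are correct. Hence the later steps of level above $i$ contribute $\mu^i\sum_{i'>i}B^{i'-i}\lambda[i']$ to the bracket.

At most $k$ terms remain. Each has a digit below $B$ and a coefficient of absolute value at most $B\mu^{i-1}$. Their total is at most $kB^2\mu^{i-1}=\sigma\mu^i$ in absolute value. Since

$$\lambda/B^i-\sum_{i'>i}B^{i'-i}\lambda[i']=\lambda[i]+\{\lambda/B^i\},$$

the function $f$ depends on $r_v$ as $-\mu^i(r_v-\chi)^2$ plus a constant, where $\chi$ is within $\sigma$ of $\lambda[i]+\{\lambda/B^i\}-\frac12$.

Safety gives $|\chi-\lambda[i]|\le\frac12-\sigma$. Correcting $r_v$ thus gains at least $(\frac12+\sigma)^2-(\frac12-\sigma)^2=2\sigma$. Repeating this until all steps are correct proves the lemma. □

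**LEMMA 4.** *For digit readers, every safe weight is unambiguous. Moreover, fix $x\in\{0,1\}^p$ and at least $2^p$ safe weights with distinct correct digit strings. With probability at least $1/2$, one of these weights carries $x$.*

PROOF. By Lemma 3, only the correct digits have loss at most $\sigma$ at a safe weight. Such a weight is therefore unambiguous, and it carries the image of its digit string under a random affine map to $\mathbb F_2^p$. These images are uniform and pairwise independent. The number of them that equal $x$ has mean $\nu\ge1$ and second moment at most $\nu+\nu^2$. It is positive with probability at least $\nu^2/(\nu+\nu^2)\ge1/2$. □

**THEOREM 2.** *Let $S$ be a front with coordinates of $o(m^2)$ bits, given with a basis for each of its $W$ corner weights. Suppose that $W\ge2^{p+1}$ and $|S|+W\le2^{q+s}$. Then $G_S$ can be built in time $(|S|+W+2^s)2^{o(m)}$. It has at most $2^{s+o(m)}$ agents and a path decomposition of width at most $q/\log_2A+o(m)$.*

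- *If $\Phi$ is unsatisfiable, then $CCS(G_S)=S$.*
- *If $\Phi$ is satisfiable, then $CCS(G_S)\ne S$ with probability at least $1/3$.*

PROOF. We have $\ell=\log_2B=o(m)$, so $F$ and its readers have width $o(m)$ and size $2^{o(m)}$. Each value $u^*_F(\mathbf c)$ can be computed in time $2^{o(m)}$. The stated bounds follow from (2) and the bounds for lists.

The difference $u^*_S(\mathbf w)-\mathbf w\cdot\mathbf v_{\mathbf c}$ is $1/\kappa$ times the sum of the slacks of the basis of $\mathbf c$. By Lemma 2(c),

$$\mathbf w\cdot\mathbf v_{\mathbf c}\le u^*_S(\mathbf w)-\frac{\|\mathbf w-\mathbf c\|_\infty}{d\Gamma},\quad\text{with equality at }\mathbf w=\mathbf c.\tag{3}$$

*Suppose that $\Phi$ is unsatisfiable.* We claim that, for every deep $\mathbf c$ and every $\mathbf w$,

$$u^*_{F'}(\mathbf w)\le u^*_F(\mathbf c)+d\mu^\ell\|\mathbf w-\mathbf c\|_\infty.\tag{4}$$

The slope bound for $f$ gives $u^*_F(\mathbf w)\le u^*_F(\mathbf c)+(d-1)\mu^\ell\|\mathbf w-\mathbf c\|_\infty$. If $\|\mathbf w-\mathbf c\|_\infty\le\sigma/B^\ell$, then $\mathbf w$ is safe, and $u^*_{F'}(\mathbf w)=u^*_F(\mathbf w)$ by Lemmas 4 and 1(b). Otherwise, Lemma 1(a) gives

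$$u^*_{F'}(\mathbf w)-u^*_F(\mathbf w)\le\delta\le\sigma\le\mu^\ell\|\mathbf w-\mathbf c\|_\infty.$$

This proves (4). By (3), (4) and the choice of $\theta$, every feasible vector of $\mathrm{list}(H)+\theta F'$ has value at most $u^*_S(\mathbf w)-\theta\delta/2$ at every $\mathbf w$. Hence $CCS(G_S)=S$.

*Suppose that $(x,y,z)$ satisfies $\Phi$.* For fixed $\mathbf c$, $e$ and $i$, the number $\{\lambda_e(\mathbf c)/B^i\}$ is uniform on $B^i/\sigma$ equally spaced points modulo 1. It falls outside $[3\sigma,1-3\sigma]$ with probability at most $6\sigma$. A corner weight thus fails to be deep with probability at most $6\sigma d\ell=1/8$. By Markov's inequality, with probability at least $3/4$ there are at least $W/2\ge2^p$ deep corner weights.

By Lemma 2(b), two distinct corner weights differ by at least $1/\Gamma^2$ in one of their first $d-1$ coordinates. Since $B^\ell\ge2\Gamma^2$, their digit strings differ. Lemma 4 then shows that, with overall probability at least $3/8$, some deep $\mathbf c$ carries $x$. For this corner weight, (3) and Lemma 1(c) give $u^*_{G_S}(\mathbf c)\ge u^*_S(\mathbf c)+\theta\delta/2$. □

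### 4.2 Complexity

By an *algorithm* we mean a randomized algorithm that is correct on every MO-CoG with probability at least $2/3$. It may read the tables and the decomposition, and need only output payoff vectors. It has to be fast only on the instances that a statement names.

**THEOREM 3.** *Assume Hypothesis BP. Let $S_1,S_2,\dots$ be fronts such that $S_j$ has $W_j=2^{j+o(j)}$ corner weights and coordinates of $o(j^2)$ bits. Suppose that, given $j$, one can list $S_j$ and a basis for each corner weight in time $O(W_j^\tau)$. Let $\alpha,\beta,\eta>0$ be constants with $\alpha+\beta>\tau$.*

*Then no algorithm computes the CCS in time $O(W_j^{1+\alpha+\beta-\eta})$, for all $j$, on all MO-CoGs that have CCS $S_j$, at most $W_j^\alpha$ agents, and a path decomposition of width $w$ with $A^w\le W_j^\beta$.*

When $|S_j|=O(W_j)$, the bound (1) for VELS on these instances is $O(W_j^{1+\alpha+\beta})$.

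PROOF. Suppose that such an algorithm exists. Choose $\zeta>0$ with $4\zeta<\min(1,\alpha,\beta,\eta)$ and $2\zeta<\alpha+\beta-\tau$. Given a program $\Phi$ with $m$ variables and size $2^{o(m)}$, set

$$j=\Big\lceil\frac m{1+\alpha+\beta-3\zeta}\Big\rceil,\quad p=\lceil(1-\zeta)j\rceil,\quad q=\lceil(\beta-\zeta)j\rceil,\quad s=\lceil(\alpha-\zeta)j\rceil.\tag{5}$$

Add $O(1)$ unused variables so that $m=p+q+s$. For large $m$, Theorem 2 applies to $S_j$, and the resulting graph meets the stated bounds on agents and width.

Run the algorithm on this graph, stopping it at its time bound. Call the run *normal* if it halts in time and outputs $S_j$. If $\Phi$ is unsatisfiable, the graph belongs to the stated class, so a run is normal with probability at least $2/3$. If $\Phi$ is satisfiable, then with probability at least $1/3$ the graph has a different CCS. In that event, a run is normal with probability at most $1/3$.

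Taking the majority of constantly many runs on the same graph reduces the algorithm's error to $1/20$. An abnormal majority then has probability at most $1/20$ in the unsatisfiable case, and more than $1/4$ in the satisfiable case. Constantly many repetitions of the construction distinguish the two.

The construction takes time at most $2^{(\alpha+\beta+o(1))j}$, and the runs take time $2^{(1+\alpha+\beta-\eta+o(1))j}$. Since $m=(1+\alpha+\beta-3\zeta)j+O(1)$, both are $O(2^{(1-\eta')m})$ for some constant $\eta'>0$. This contradicts Hypothesis BP. □

Theorem 3 needs instances large enough to hold the list of corner weights. The next theorem drops that requirement, but measures size and width relative to a given graph.

**THEOREM 4.** *Assume Hypothesis BP. Let $G_1,G_2,\dots$ be MO-CoGs such that $G_j$ has $W_j=2^{j+o(j)}$ corner weights, has integer payoffs of $2^{o(j)}$ bits, and can be built from $j$ in time $W_j^{1+o(1)}$. Let $\alpha,\beta,\eta>0$ be constants.*

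*Then no algorithm computes the CCS in time $O(W_j^{1+\alpha+\beta-\eta})$, for all $j$, on all MO-CoGs that have the same CCS as $G_j$, size at most $|G_j|W_j^\alpha$, and width at most $w(G_j)+\beta\log_AW_j$. If the $G_j$ have path decompositions, the instances may be required to have them too.*

PROOF. Choose $\zeta>0$ with $4\zeta<\min(1,\alpha,\beta,\eta)$, use the split (5), and apply Theorem 1 to $G_j$. Call a run normal if it halts in time and outputs only integer vectors. The construction takes time at most $2^{(1+\alpha+o(1))j}$. This is $O(2^{(1-\eta')m})$ for some $\eta'>0$, because $3\zeta<\beta$. The rest of the proof is that of Theorem 3. □

**COROLLARY 1.** *Assume Hypothesis BP, and let $\alpha,\beta,\eta>0$ be constants. No algorithm computes the CCS in time $O(N^{\lfloor d/2\rfloor+\alpha+\beta-\eta})$, for all $N$, on all MO-CoGs with $|CCS|\le N$, size at most $N^\alpha$, and a path decomposition with $A^w\le N^\beta$.*

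PROOF. Let $h=\lfloor d/2\rfloor$, fix $\ell$, and put $B=2^{\lceil j/(h\ell)\rceil}$ for large $j$. Let $f^*(\lambda)=\max_{\mathbf r}f(\mathbf r;\lambda)$. Its slopes are integers of size $O(B^\ell)$, so it has $O(B^\ell)$ linear pieces. The $(B/2)^\ell$ numbers

$$\tfrac12+\sum_{i<\ell}a_iB^i,\qquad a_i\in\{B/4,\dots,3B/4-1\},\tag{6}$$

are safe. By Lemma 3 they have distinct unique maximizers. Thus $f^*$ has at least $(B/2)^\ell-1$ breakpoints in $(0,B^\ell)$.

Let the integer $V=O(B^{2\ell})$ bound the range of $f^*$ on $[0,B^\ell]$. Put $\lambda_i=dB^\ell w_i$ for $i\le h$, put $o_i=V(2dw_{h+i}-1)$ for $i<h$, and put $o_h=0$. Let $G_j$ be the choice among the $h$ digit gadgets for the $\lambda_i$, with $o_i$ added to the $i$-th. Its payoffs are integers, and

$$u^*_{G_j}=\max_{i\le h}\big(f^*(\lambda_i)+o_i\big).$$

Hence $|CCS(G_j)|\le N$ for some $N=\Theta(B^\ell)$.

Choose any $h$ breakpoints as values of $\lambda_1,\dots,\lambda_h$. Set $o_i=f^*(\lambda_h)-f^*(\lambda_i)$ for $i<h$, and set $w_{d-1}=0$ if $d$ is odd. This places $w_1,\dots,w_{d-1}$ in $[0,1/d]$, and so defines a weight. Two pieces of each gadget are optimal there. The tight rows determine every $\lambda_i$, then $t$, then every $o_i$, and any remaining coordinate. The weight is therefore a corner weight. Together with the upper bound theorem, this gives $W_j=\Theta(N^h)=\Theta(2^j)$.

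Choose $\zeta>0$ with $2h\zeta<\min(\alpha,\beta,\eta)$. For a large enough constant $\ell$, both $|G_j|$ and $A^{w(G_j)}$ are eventually at most $W_j^{\zeta/2}$, and $G_j$ can be built in time $O(W_j)$. Apply Theorem 4 with exponents $\alpha/h-\zeta$, $\beta/h-\zeta$ and $\eta/h-2\zeta$. □

Finally, we consider approximation. For payoff vectors in a fixed box, an $\varepsilon$-CCS of size $O(\varepsilon^{-(d-1)/2})$ always exists, by the theorem of Bronshtein and Ivanov [4] and Carathéodory's theorem. The next theorem shows that, in the worst case, the cost of computing one is essentially that many VE calls.

**THEOREM 5.** *Assume Hypothesis BP, let $\alpha,\beta,\eta>0$ be constants, and write $E=\varepsilon^{-(d-1)/2}$. No algorithm, given $\varepsilon$, computes an $\varepsilon$-CCS in time $O(E^{1+\alpha+\beta-\eta})$ on all MO-CoGs with CCS contained in $[1,3]^d$, size at most $E^\alpha$, and a path decomposition with $A^w\le E^\beta$.*

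PROOF. Choose $\zeta>0$ with $4\zeta<\min(1,\alpha,\beta,\eta)$, and split the variables of $\Phi$ as in (5). Fix $\ell$, put $B=2^{\lceil j/((d-1)\ell)\rceil}$, and define $F$ by $\lambda_e=dB^\ell w_e$. Take the constant $\ell$ so large that, for $F$ and its digit readers, both the size and $A^w$ are eventually at most $2^{\zeta j/2}$. Plant $\Phi$ in $F$ to obtain $F'$. Here $1/\delta=2^{o(m)}$.

Choose $V=\Theta(B^{2\ell})$ bounding the absolute values of all coordinates of feasible vectors of $F'$. Rescale the payoffs by $\mathbf u\mapsto\mathbf u/V+2\cdot\mathbf 1$, and set $\varepsilon=\delta/(4V)$. Then $E=2^{j+o(j)}$, and by (2) the rescaled graph belongs to the stated class. In the original units, an $\varepsilon$-CCS has additive error at most $3\delta/4$ at every weight.

Let $\mathcal X$ be the set of weights at which every $\lambda_e$ has the form (6). These are $\Theta(2^j)$ safe weights with distinct digit strings. For $\mathbf w\in\mathcal X$, let $\mathbf v_{\mathbf w}$ be the payoff vector of the correct digits in $F$. Define

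$$T=\{\mathbf v_{\mathbf w}+\delta\mathbf 1:\mathbf w\in\mathcal X\}.$$

If $\Phi$ is unsatisfiable, Lemmas 4 and 1(b) show that no vector of $T$ is a payoff vector of $F'$.

If $\Phi$ is satisfiable, then with probability at least $1/2$ some $\mathbf w\in\mathcal X$ has $u^*_{F'}(\mathbf w)=u^*_F(\mathbf w)+\delta$, by Lemmas 4 and 1(c). An $\varepsilon$-CCS must then contain a vector whose value at $\mathbf w$ exceeds $u^*_F(\mathbf w)$. By Lemmas 1(b) and 3, all reader copies of the corresponding joint action use the correct digits. That vector is thus $\mathbf v_{\mathbf w}+\delta\mathbf 1\in T$.

It therefore suffices to test whether the output meets $T$. By sorting, this takes time $2^{o(m)}$ per element of the two sets. Amplification as in Theorem 3 contradicts Hypothesis BP. □

### 4.3 Comparison to Earlier Results

For fixed $d$, Bökler and Mutzel [3] enumerate extreme nondominated points in output-polynomial time, with a degree that grows with $d$. Corollary 1 shows that, under Hypothesis BP, such growth is unavoidable for MO-CoGs. No method, CMOVE included, is polynomial in $|G|$, $A^w$ and the size of the final CCS with a degree independent of $d$.

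The closest hardness results concern specially constructed instances and do not give the cost per corner weight. Littman [14] proves hardness of output-polynomial value-function backups for POMDPs when the number of states grows. Froese et al. [8] prove parameterized hardness of zonotope containment in the dimension. Bökler et al. [2] prove hardness of listing the Pareto front of shortest paths, by placing a hard instance in parallel with known solutions. We borrow that arrangement, along with the device of stopping an enumeration algorithm at its time bound [13]. Tight conditional bounds for a single run of dynamic programming on a tree decomposition go back to Lokshtanov et al. [15]. Prime fingerprints [11] and random affine hashing [20] are standard tools.

What is new here is that the CCS is prescribed, and that the costs of corner weights, width and agents multiply. Residue readers make the first possible for degenerate and succinctly described fronts. The construction of Section 3.4 keeps the full factor $n$ when the front has no short description.

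## 5. DISCUSSION & CONCLUSIONS

We have shown how to hide a separate search problem behind each corner weight of a given front, without changing the front unless one of the searches succeeds. Under Hypothesis BP, and in the parameter ranges of Theorem 3, one VE call per corner weight is therefore essentially the price of knowing that a CCS is complete. In those ranges, neither reusing work between calls nor moving the objectives into the inner loop yields a polynomial gain in the worst case.

The bounds have limits. They are conditional, and they concern the hardest graph with a given CCS, so particular graphs may still be easy. The hard instances have width logarithmic in $W$, or in $1/\varepsilon$, and their local payoff functions do not have bounded scope. We make no claim for constant width. When one VE call is cheaper than listing the corner weights, Theorem 4 does not account for the cost of VE on the original graph. For degenerate fronts with far more vectors than corner weights, we match only the term $nA^wW$ of (1). Whether the term $nA^w|CCS|$ is also necessary for such fronts is a question for future work.
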